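# Minimax Forecasting in Gaussian Factor Models with VARMA Factors and Sparse VAR Idiosyncratic Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately one series of an $N$-dimensional panel can be forecast one step ahead from $T$ observations in the model of Krampe and Margaritella. We take the model to be Gaussian, with strong VARMA factors of bounded order and an idiosyncratic VAR with at most $k$ nonzero coefficients per equation. We assume that $\log T\le N$ and that $k$ is at most a small multiple of $N$. If the factor innovations are nondegenerate, the minimax excess mean squared error over the best forecast with known parameters is, up to constants,

$$\min\Big\{1,\ \frac{k\log(eN/k)}{T}+\frac kN+\frac1{2\pi}\int_{-\pi}^{\pi}\operatorname{tr}\big(I+NS(\omega)\big)^{-1}d\omega,\ \frac NT\Big\},$$

where $S$ is the spectral density of the factors. One procedure attains this rate without knowing $k$ or $S$. For a once over-differenced factor the integral has order $N^{-1/2}$ rather than $N^{-1}$. With fixed $k$, the worst rate over polynomially large panels is then $T^{-1/3}$. We also find the minimax distance to the infeasible forecast that observes the latent components, and this result does not need nondegeneracy. Finally, we give a nearly degenerate two-factor filter, depending on $N$, for which no method improves on the rate $\min(1,N/T)$ of an unrestricted regression.

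## 1 Introduction

Forecasts from large factor models rest on the idea that a wide cross-section reveals the factors almost exactly. Principal components recover them with an error of order $N^{-1/2}$, and a forecast built on a fixed number of their lags inherits an error of that order (Stock and Watson, 2002; Bai and Ng, 2006). Krampe and Margaritella (2021), henceforth KM, add a sparse vector autoregression (VAR) for the idiosyncratic component. Their Theorem 3 compares a feasible forecast with an infeasible one that observes the idiosyncratic component and $p_f$ lags of the factors. For Gaussian data, exact sparsity $k\le\sqrt N$ and $N$ polynomial in $T$, the square of their bound has order

$$\frac1N+\frac{k^2\log N}{T}+\frac{k^4k_\xi^2}{N^2},\tag{1}$$

where $k_\xi$ bounds the absolute row sums of the idiosyncratic covariance matrix.

KM's assumptions leave two things open. The factor filter need not be invertible, so over-differenced factors and differences of cointegrated factors are allowed. The idiosyncratic innovation covariance need not be sparse, so the efficient cross-sectional weights are unknown and dense. KM also observe that the panel is in general a VAR($\infty$). The best forecast may therefore use many lags of many series, and (1) does not say how closely it can be approached.

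In this paper we answer that question for Gaussian models with VARMA factors of bounded order. When the factor innovations are nondegenerate, Theorem 2 gives the minimax excess error up to constants, for every factor filter. The term that depends on the filter is

$$\Psi_N=\frac1{2\pi}\int_{-\pi}^{\pi}\operatorname{tr}\big(I+NS(\omega)\big)^{-1}d\omega .$$

Roughly, it is the share of frequencies at which a combination of the factors is no larger than the noise in a cross-sectional average. It plays two roles. Efficient weights improve the forecast by about $\Psi_N$, but the sample contains only about $T\Psi_N$ effective observations on these $N$ weights. The resulting cost is $\min(\Psi_N,N/T)$. It arises even when the idiosyncratic component is white noise and $k_\xi$ is bounded.

Upper bounds for related factor plus sparse models appear in Fan, Masini and Medeiros (2023), Barigozzi, Cho and Owens (2024) and Dijk and Cho (2025). For independent observations, Fan and Gu (2024) and Chai et al. (2026) prove lower bounds in which strong latent factors cost $1/N$. The sparse regression term in our rate is classical (Raskutti, Wainwright and Yu, 2011). Boivin and Ng (2006) study cross-sectional weighting, and Barigozzi, Fresoli and Ruiz (2026) compare the errors of principal component and Kalman filter factors. Barigozzi and Hallin (2024) discuss the relation between static, dynamic and weak factors. The square-root effect of small noise on an over-differenced scalar series is familiar from the local level model (Harvey, 1989), and Poskitt (2007) studies autoregressive approximations of non-invertible processes. To our knowledge, the lower bound $\min(\Psi_N+k/N,N/T)$ and a forecast attaining the full rate are new.

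Section 2 states the model. Section 3 constructs the forecast, and Section 4 gives the minimax rates. Section 5 treats over-differenced factors and returns to KM's bound. Section 6 concludes. The theorems are proved in the Appendix and the lemmas in the Supplementary Material.

We use the following notation. The lag operator is $L$, and $e_j$ is a unit vector. We write $\langle g\rangle=(2\pi)^{-1}\int_{-\pi}^\pi g(\omega)d\omega$, with polynomials evaluated at $z=e^{-\mathrm i\omega}$. Spectral densities are scaled so that their mean $\langle\cdot\rangle$ is the variance. For matrices, $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_\infty$ and $\|\cdot\|_{\max}$ are the spectral, Frobenius, row-sum and entrywise maximum norms. The smallest singular value is $\sigma_{\min}$, and $\preceq$ is the positive semidefinite order.

## 2 The Model

We observe $x_1,\dots,x_T\in\mathbb R^N$ from the stationary process

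$$x_t=\Lambda f_t+\xi_t,\qquad \xi_t=\sum_{l=1}^pA^{(l)}\xi_{t-l}+v_t,\qquad a(L)f_t=P(L)u_t .\tag{2}$$

The sequences $u_t\sim\mathcal N(0,I_r)$ and $v_t\sim\mathcal N(0,\Sigma_v)$ are i.i.d. and independent of each other. Fix integers $r,p,n_0\ge1$, a number $\rho\in(0,1)$, and a constant $M$ that is large enough in terms of $r,p,\rho$.

**Assumption 1** (*Sparsity and stability*). Each row of $(A^{(1)},\dots,A^{(p)})$ has at most $k$ nonzero entries. The companion matrix $\mathfrak A$ satisfies $\|\mathfrak A^l\|_2\le M\rho^l$ for all $l\geq 0$. Moreover, $M^{-1}I\preceq\Sigma_v\preceq MI$ and $\|\operatorname{Var}(\xi_t)\|_\infty\le Mk_\xi$, where $k_\xi\ge1$.

**Assumption 2** (*Factor dynamics*). The scalar polynomial $a$ and the $r\times r$ polynomial $P$ are real and have degree at most $n_0$. We have $a(0)=1$, the roots of $a$ have modulus at least $1/\rho$, and $\|P(z)\|_2\le M$ for $|z|=1$. Finally, $\operatorname{Var}(f_t)\succeq M^{-1}I$.

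**Assumption 3** (*Loadings*). $\|\Lambda\|_{\max}\le M$ and $\Lambda^\top\Lambda/N\succeq M^{-1}I$.

Throughout, $c$, $C$, $N_0$ and the constants in $\asymp$ depend only on $r,p,n_0,\rho,M$ unless stated otherwise. We work in the range

$$N\ge N_0,\qquad T\ge2,\qquad \log T\le N,\qquad 1\le k\le N/(16r).\tag{3}$$

Every stable VARMA process can be written with a scalar autoregressive polynomial, as in (2). No condition is placed on the zeros of $\det P$, and $\det P$ may vanish identically.

Our lower-bound constructions also satisfy KM's Assumptions 1–3, for any value of their approximate sparsity parameter. Their condition of distinct eigenvalues is met after a fixed change of basis of the factors, which leaves $x_t$ unchanged.

Fix the series $j$ to be forecast. We consider two benchmarks:

$$x^{\rm obs}=E[x_{j,T+1}\mid x_1,\dots,x_T],\qquad x^{\rm lat}=E[x_{j,T+1}\mid f_t,\xi_t,\ t\le T].$$

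The first is the best forecast from the sample when all parameters are known. The second is KM's infeasible forecast with $p_f=\infty$. It equals their benchmark when the factors follow a VAR($p_f$). For a given filter $(a,P)$, let

$$\mathcal R^{\rm obs}=\inf_{\hat x}\sup E(\hat x-x^{\rm obs})^2,\qquad \mathcal R^{\rm lat}=\inf_{\hat x}\sup E(\hat x-x^{\rm lat})^2 .$$

The infima run over all functions of the sample. The suprema run over all $\Lambda$, $A^{(l)}$ and $\Sigma_v$ allowed by Assumptions 1 and 3. By orthogonality, each expectation is the excess mean squared forecast error over the corresponding benchmark.

Let $S(\omega)=P(z)P(z)^*/|a(z)|^2$ have eigenvalues $\mu_1(\omega)\ge\dots\ge\mu_r(\omega)$. Add independent white noise with covariance $\delta I_r$ to $f_t$, and let $V(\delta)$ be the one-step prediction error covariance of the sum, given its infinite past. Our rates depend on the filter through

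$$\Psi_N=\big\langle\operatorname{tr}(I+NS)^{-1}\big\rangle,\qquad G_N=\operatorname{tr}\{V(1/N)-V(0)\}.$$

The next condition is used only where it is stated.

**Assumption 4** (*Nondegenerate factor innovations*). $V(0)\succeq M^{-1}I$.

It allows unit roots in the moving average part. For example, $f_t=u_t-u_{t-1}$ has $V(0)=1$.

## 3 Estimation

We will show that the optimal forecast from the infinite past solves a single equation with boundedly many lags and a scalar moving average error. The moving average roots may be arbitrarily close to the unit circle. We therefore search over a grid of roots and use tapered inverses of finite length.

Put $\nu=r(n_0+p+1)$ and $\bar\nu=\nu+p$. For an integer $\ell\ge1$, let $\mathcal T_\ell$ consist of the coefficientwise real parts of the polynomials

$$\prod_{i=1}^{\nu}\ \sum_{l=0}^{\ell-1}\Big(1-\frac l\ell\Big)\alpha_i^lz^l,\qquad \alpha_i\in\frac{\mathbb Z+\mathrm i\mathbb Z}{2\ell},\quad|\alpha_i|\le1 .$$

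For $J\subseteq\{1,\dots,N\}$ and an $N\times r$ matrix $U$, let $\mathcal B(J,U)$ be the set of polynomials $b(z)=e_j+\sum_{l=1}^{\bar\nu}b_lz^l$ such that every $b_l$ lies in the span of $e_j$, $\{e_i:i\in J\}$ and the columns of $U$. With a small constant $c_0$ and a large constant $\kappa$, set

$$T_0=\lfloor T/6\rfloor,\qquad d_s=s\log(eN/s)+\log T,\qquad \ell_s=\lfloor c_0T/d_s\rfloor .$$

If $\ell_1=0$, the forecast is zero. Otherwise it is computed in three steps.

1. Let $\hat U$ contain $r$ leading orthonormal eigenvectors of $T_0^{-1}\sum_{t\le T_0}x_tx_t^\top$.

2. For $1\le s\le N$ with $\ell_s\ge1$, call $\phi=\tau b$ a *candidate of size $s$* if $\tau\in\mathcal T_{\ell_s}$ and $b\in\mathcal B(J,\hat U)$ for some $J$ with $|J|=s$. Choose $s$ and a candidate $\hat\phi$ of that size to minimize
$$\frac1{T_0}\sum_{t=3T_0+1}^{4T_0}\big(\phi(L)^\top x_t\big)^2+\kappa\frac{d_s}{T}.$$

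3. Let $\hat x$ be $-\sum_{l\ge1}\hat\phi_l^\top x_{T+1-l}$, truncated to $[-T,T]$.

A candidate has degree at most $\bar\nu\ell_s\le T_0$, so the three steps use well-separated parts of the sample. The procedure uses the constants of Section 2, but not $k$, $k_\xi$ or the factor filter.

Let $\varepsilon_t=x_{j,t}-E[x_{j,t}\mid x_{t-1},x_{t-2},\dots]$ and $\sigma^2=E\varepsilon_t^2$.

**Theorem 1.** *Under Assumptions 1–3 and (3),*

$$E(x_{j,T+1}-\hat x)^2-\sigma^2\le C\min\Big\{1,\ \frac{k\log(eN/k)}T+\frac kN+\min(\Psi_N,G_N),\ \frac NT\Big\}.$$

The choice $\ell_s\asymp T/d_s$ is what avoids extra logarithms. Cutting the filter at length $\ell_s$ costs $O(1/\ell_s)$, uniformly in the roots. It also leaves about $T/\ell_s\asymp d_s$ effective observations, which is enough to control a model of complexity $d_s$.

**Remark 1** (*Ingredients and computation*). The scalar moving average representation is the final MA form used by Dufour and Pelletier (2022). The penalty follows Birgé and Massart (2001). As in Fan and Liao (2022), the first step needs only weights that are roughly aligned with the loadings. Step 2 searches over subsets, and we do not claim that it is computationally efficient.

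## 4 Minimax Rates

The main result is that Theorem 1 cannot be improved under Assumption 4, even by a forecaster who knows the factor filter.

**Theorem 2.** *Under Assumptions 1–4 and (3),*

$$\mathcal R^{\rm obs}\asymp\min\Big\{1,\ \frac{k\log(eN/k)}T+\frac kN+\Psi_N,\ \frac NT\Big\},$$

*and the forecast of Section 3 attains this rate.*

The constants are uniform over filters, so the theorem also covers roots that approach the unit circle with $N$ or $T$. The parameter $k_\xi$ does not enter. For $T\le N/(\Psi_N+k/N)$, the rate is attained with $r$ principal components and at most $k+1$ individual series. In longer samples the rate is $\min(1,N/T)$, and it is attained by using all series.

**Theorem 3.** *Under Assumptions 1–3 and (3),*

$$\mathcal R^{\rm lat}\asymp\min\Big\{1,\ \frac{k\log(eN/k)}T+\frac kN+G_N\Big\},$$

*and the same forecast attains this rate.*

Theorem 3 includes singular factors, such as those obtained by stacking the lags of dynamic factors.

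KM assume that $\operatorname{Var}(f_t)$ is positive definite, but they make no such assumption on $V(0)$. The next result shows that the first condition alone gives no uniform gain from dimension reduction.

**Theorem 4.** *Let $r=2$, $n_0\ge2$ and*

$$f_{1,t}=u_{1,t}+u_{2,t-1},\qquad f_{2,t}=f_{1,t-1}+N^{-1/2}u_{2,t}.$$

*This filter satisfies Assumption 2, with $\operatorname{Var}(f_t)=\operatorname{diag}(2,2+1/N)$. Under Assumptions 1 and 3 and (3), we have $\mathcal R^{\rm obs}\asymp\min(1,N/T)$. The lower bound holds even if the loadings are known, all $A^{(l)}$ vanish and $k_\xi=1$.*

**Remark 2** (*Scope of the lower bounds*). The constructions behind the terms $\Psi_N$ and $k/N$ in Theorem 2, and behind Theorem 4, use a dense $\Sigma_v$ whose off-diagonal entries are $O(1/N)$. KM's forecasting assumptions allow this. These constructions do not apply if $\Sigma_v$ or its inverse is also required to be exactly sparse.

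## 5 Applications

### 5.1 Over-differenced and cointegrated factors

Fix a filter satisfying Assumption 2, and let $r_0$ be the rank of $S(\omega)$ at almost every frequency. The eigenvalue $\mu_{r_0}$ has finitely many zeros, each of even order. Let $2m$ be the largest order, with $m=0$ if there is no zero.

**Corollary 1.** *Under Assumptions 1–3 and (3), the following hold with constants that may also depend on the filter.*

*(i) $G_N\asymp N^{-1/\max(1,2m)}$.*

*(ii) If $r_0=r$, then Theorem 2 applies for $M$ large enough, and $\Psi_N\asymp N^{-1/\max(1,2m)}$.*

*(iii) Suppose also that $m\ge1$, and fix $k$ and $B\ge1$. As $T\to\infty$,*

$$\max_{\log T\le N\le T^B}\mathcal R^{\rm obs}\asymp T^{-1/(2m+1)},$$

*with constants depending also on $k$ and $B$. This order is reached at $N\asymp T^{2m/(2m+1)}$.*

If $r_0=r$ and the cumulated factors are cointegrated, then $S(0)$ is singular and $m\ge1$. The minimax root mean squared distance to the infeasible forecast is then at least of order $N^{-1/4}$. For singular factors the same holds whenever the rank drops further at frequency zero. This is the case of transitory shocks in Barigozzi, Lippi and Luciani (2020). The filters $f_t=(1-L)^mu_t$ show that every value of $m$ occurs.

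**Example 1.** For $f_t=u_t-\vartheta u_{t-1}$ with $0\le\vartheta\le1$,

$$\Psi_N=\big[\{1+N(1-\vartheta)^2\}\{1+N(1+\vartheta)^2\}\big]^{-1/2}\asymp\frac1{N(1-\vartheta)+\sqrt N}.$$

An exact unit root is therefore not needed. The order is $N^{-1/2}$ whenever $1-\vartheta=O(N^{-1/2})$.

### 5.2 Forecasts with finitely many factor lags

Suppose that the factors follow a fixed stable VAR($p_f$) with nonsingular innovations. Then $m=0$, and Theorem 3 gives the rate

$$\min\Big\{1,\ \frac{k\log(eN/k)}T+\frac kN\Big\}$$

for KM's own benchmark. Compared with (1), one power of $k$ can be removed from the sampling term, and the term in $k_\xi$ can be dropped.

On the other hand, the first term of (1) needs correcting when $k$ grows. Take a white noise factor, $k\asymp N^{1/4}$, $T=N^2$ and $k_\xi=1$. Theorem 3 in the arXiv version of KM then states an error of $O_P(N^{-1/2})$. In Design II of the Appendix with $\theta=0$, however, $x^{\rm lat}$ given the sample is Gaussian with standard deviation at least $c\sqrt{k/N}\asymp N^{-3/8}$. The reason is that the factor estimation error is multiplied by a VAR row whose $\ell_1$ norm is $\sqrt k$.

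That term also cannot be uniform in $p_f$. Let $f_t=u_t-u_{t-1}$, let all loadings equal one, and let $\xi_t$ be i.i.d. $\mathcal N(0,I)$. Put $\ell=p_f+1\ge4$. The prediction error filter with $p_f$ lags is $\tau(z)=\sum_{l<\ell}(1-l/\ell)z^l$, and

$$(1-z)\tau(z)=1-\ell^{-1}\sum_{l=1}^{\ell}z^l .$$

KM's benchmark is $(1-\tau(L))f_{T+1}$. Its mean squared error exceeds that of $x^{\rm lat}$ by exactly $1/\ell$.

Even given the entire two-sided panel, the error in estimating $f_t$ has spectral density $S/(1+NS)$. Moreover, $|(1-z)(1-\tau(z))|\ge1/2$ for $2\pi/\ell\le|\omega|\le\pi$. Every estimator of KM's benchmark therefore has mean squared error at least

$$\frac1{4\pi}\int_{2\pi/\ell}^{\pi}\frac{d\omega}{1+N\omega^2}\ge c\min\Big(\frac{p_f}N,\frac1{\sqrt N}\Big).$$

## 6 Conclusion

For Gaussian models with bounded-order VARMA factors and nondegenerate factor innovations, we have found the minimax excess forecast error in the range (3). It is determined by $N$, $T$, the row sparsity and one integral of the factor spectrum. A factor that is strong overall but weak at some frequencies can change the rate by a power of $N$. For singular factor innovations we have determined $\mathcal R^{\rm lat}$, but not $\mathcal R^{\rm obs}$ for every filter. That case, non-Gaussian innovations and computationally efficient procedures remain open.

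## Appendix A: Proofs and Additional Lemmas

Let $S_\xi$ be the spectral density of $\xi_t$, and put $\rho_1=(1+\rho)/2$. Assumptions 1–3 give, for $|z|=1$,

$$cI\preceq S_\xi\preceq CI,\qquad S\preceq CI,\qquad c\le|a(z)|\le C,\qquad\|\operatorname{Cov}(x_t,x_0)\|_2\le CN\rho_1^{|t|}.\tag{A.1}$$

For a centered stationary scalar process $g$, write $\|g\|^2=Eg_t^2$, and let $\|g\|_*^2$ be the supremum of its spectral density. Write $(g,g')_T=T_0^{-1}\sum_{t=3T_0+1}^{4T_0}g_tg_t'$ and $\|g\|_T^2=(g,g)_T$.

We use three facts from prediction theory (Hannan, 1970, Chapter III).

* For every $\lambda\in\mathbb R^r$, the number $\lambda^\top V(\delta)\lambda$ is the infimum of $\langle\varphi^\top(S+\delta I)\bar\varphi\rangle$ over causal filters with $\varphi(0)=\lambda$. In particular, $V(\delta)$ is nondecreasing.
* The Kolmogorov–Szegő formula states that $\log\det V(\delta)=\langle\log\det(S+\delta I)\rangle$.
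* Let a stationary Gaussian process have a spectral density $F$ bounded away from zero. The variance of coordinate $i$ at one date, given all other values of the process, is $1/\langle(F^{-1})_{ii}\rangle$.

Put $h(\delta)=\operatorname{tr}V(\delta)$. For $0\prec X\preceq Y$, concavity of $\log\det$ gives

$$\operatorname{tr}(Y-X)/\|Y\|_2\le\log\det Y-\log\det X\le\operatorname{tr}(Y-X)/\sigma_{\min}(X).$$

Hence, if $0\le\delta'\le\delta\le2$ and $V(\delta')$ is nonsingular,

$$\sigma_{\min}(V(\delta'))\sum_{i=1}^r\Big\langle\log\frac{\mu_i+\delta}{\mu_i+\delta'}\Big\rangle\le h(\delta)-h(\delta')\le C\sum_{i=1}^r\Big\langle\log\frac{\mu_i+\delta}{\mu_i+\delta'}\Big\rangle.\tag{A.2}$$

Call a real polynomial $q$ *admissible* if $q(z)=\prod_{i=1}^\nu(1-\alpha_iz)$ with all $|\alpha_i|<1$.

**Lemma A.1.** *For every admissible $q$ and $\ell\ge1$ there is $\tau\in\mathcal T_\ell$ with $\sup_{|z|=1}|\tau q-1|\le C$ and $\langle|\tau q-1|^2\rangle\le C/\ell$.*

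**Lemma A.2.** *(a) There are an admissible $q$ and a vector polynomial $b$ of degree at most $\bar\nu$, with $b(0)=e_j$, such that $q(L)\varepsilon_t=b(L)^\top x_t$.*

*(b) For $\delta>0$ there are an admissible $q$ and a matrix polynomial $R$ of degree at most $\nu$, with $R(0)=I$, such that $\Pi=R/q$ satisfies $\Pi(S+\delta I)\Pi^*=V(\delta)$ at every frequency.*

**Lemma A.3.** *Let $U$ be nonrandom, with orthonormal columns and $\sigma_{\min}(U^\top\Lambda)\ge\frac12\sqrt{N/M}$. There are a set $J$ with $|J|=k$, a polynomial $b\in\mathcal B(J,U)$ and an admissible $q$ such that $\tilde\varepsilon_t=q(L)^{-1}b(L)^\top x_t$ satisfies*

$$\|\tilde\varepsilon\|_*\le C,\qquad\|\tilde\varepsilon-\varepsilon\|^2\le C\{k/N+\min(\Psi_N,G_N)\}.$$

*Moreover, $\sigma^2-E(x_{j,T+1}-x^{\rm lat})^2\le C(k/N+G_N)$.*

**Lemma A.4.** *Replace $\hat U$ by any nonrandom matrix, and put $g_{\phi,t}=\phi(L)^\top x_t-\varepsilon_t$. If $c_0$ is small enough and $\kappa$ is large enough, then with probability at least $1-T^{-3}$ every candidate $\phi$ of every size $s$ satisfies*

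$$\big|\,\|\varepsilon+g_\phi\|_T^2-\|\varepsilon\|_T^2-\|g_\phi\|^2\big|\le\tfrac78\|g_\phi\|^2+\kappa d_s/T .$$

**Proof of Theorem 1.** By (3), $d_N\le2N$. Since $\log T\le\log N+T/N$, we also have $d_k/T\le 2k\log(eN/k)/T+1/N$. It therefore suffices to prove the three bounds

$$C,\qquad C\{d_k/T+k/N+\min(\Psi_N,G_N)\},\qquad Cd_N/T.\tag{A.3}$$

If $\ell_k=0$ or $\ell_N=0$, the corresponding bound follows from the first. If $\ell_1=0$, the first is immediate. So assume $\ell_1\ge1$, which implies $\log N\le c_0T$.

*Decoupling.* The loss depends on the dates in $[1,T_0]$, $[2T_0+1,4T_0]$ and $[5T_0+1,T+1]$. Let $K$ be the joint covariance matrix of these three blocks, and let $K_0$ be its block-diagonal part. By (A.1), $K_0\succeq cI$, and for small $c_0$,

$$\|K-K_0\|_F\le CTN^{3/2}\rho_1^{T_0}\le Ce^{-cT}.$$

The Gaussian Kullback–Leibler formula and Pinsker's inequality bound the total variation distance between the two laws by $Ce^{-cT}$. Because $|\hat x|\le T$, the loss has second moment at most $CT^4$ under either law. At a cost of $C/T$ we may thus take the blocks from three independent copies of the process.

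*Oracle inequality.* Condition on $\hat U$. On the event of Lemma A.4, the definition of $\hat\phi$ gives, for every candidate $\phi$ of size $s$,

$$\tfrac18\|g_{\hat\phi}\|^2\le2\|g_\phi\|^2+2\kappa d_s/T .$$

Since $\phi(0)=e_j$, the variable $g_{\phi,t}$ depends only on the past and is orthogonal to $\varepsilon_t$. Given the first two blocks, the untruncated forecast therefore has mean squared error $\sigma^2+\|g_{\hat\phi}\|^2$. Truncation adds at most $4E[x_{j,T+1}^2;|x_{j,T+1}|>T]\le C/T$. The exceptional event adds at most $CT^2\cdot T^{-3}$. Hence the excess error, given $\hat U$, is at most

$$C\inf_{s,\phi}\big\{\|g_\phi\|^2+d_s/T\big\}.$$

*Choice of candidates.* The candidate $\phi=e_j$ of size one gives the first bound in (A.3).

For the third bound, take $b$ and $q$ from Lemma A.2(a), and $\tau\in\mathcal T_{\ell_N}$ from Lemma A.1. Then $g_{\tau b}=(\tau q-1)(L)\varepsilon$, so $\|g_{\tau b}\|^2\le C/\ell_N\le Cd_N/T$.

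For the second bound, let $\hat\Sigma$ be the matrix in Step 1. Every series has a bounded spectral density, so $E\|\hat\Sigma-\operatorname{Var}(x_t)\|_F^2\le CN^2/T$. For $N\ge N_0$, Markov's inequality shows that with probability at least $1-C/T$,

$$\|\hat\Sigma-\Lambda\operatorname{Var}(f_t)\Lambda^\top\|_2\le N/(4M^2).$$

The $r$th eigenvalue of $\Lambda\operatorname{Var}(f_t)\Lambda^\top$ is at least $N/M^2$. By the Davis–Kahan inequality, the sines of the angles between the ranges of $\hat U$ and $\Lambda$ are then at most $1/3$. Thus Lemma A.3 applies with $U=\hat U$. Take its $b$ and $q$, and take $\tau\in\mathcal T_{\ell_k}$ from Lemma A.1. Then

$$g_{\tau b}=(\tau q-1)(L)\tilde\varepsilon+(\tilde\varepsilon-\varepsilon),$$

whose variance is at most $C\{1/\ell_k+k/N+\min(\Psi_N,G_N)\}$. On the remaining event, which has probability at most $C/T$, use the first bound. ∎

We now construct the models for the lower bounds. Put $N_1=\lfloor N/(4r)\rfloor$, $N_2=\lceil N/2\rceil$ and $\delta=1/N_1$. Choose disjoint groups $H_1,\dots,H_r$ of $N_1$ series each. A further $N_2$ series form a vector $w_t$. These and all remaining series have zero loadings and are independent standard white noises, unless specified otherwise. For an index $i'\le r$ and $\theta\in[-N_2^{-1/2},N_2^{-1/2}]^{N_2}$, let

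$$x_{n,t}=f_{i,t}+\eta_{n,t}+\mathbf 1\{i=i'\}\sqrt\delta\,\theta^\top w_t,\qquad n\in H_i,$$

where the $\eta_{n,t}$ are independent standard normal variables. The target series is placed in one of three ways.

* **Design I.** The series $j$ belongs to a group $H_i$.
* **Design II.** The series $j$ is one of the remaining series, $i'=1$, and $x_{j,t}=k^{-1/2}\sum_{n\in J}\xi_{n,t-1}+v_{j,t}$ for a fixed $J\subseteq H_1$ with $|J|=k$.
* **Design III.** The series $j$ is one of the remaining series, $\theta=0$, and $x_{j,t}=\beta^\top w_{t-1}+v_{j,t}$, where $\beta$ is $k$-sparse and $\|\beta\|_2\le1$.

In the last two designs, $v_{j,t}$ is independent standard white noise.

All three designs satisfy Assumptions 1 and 3 with $k_\xi=1$, for $M$ large. Indeed, $\Lambda^\top\Lambda=N_1I$. The eigenvalues of $\Sigma_v$ lie in $[1/4,4]$, because $\|\theta\|_2\le1$. The matrix $\operatorname{Var}(\xi_t)$ has diagonal entries at most 5 and off-diagonal entries of size $O(r/N)$. Finally, $\|\mathfrak A\|_2\le2$ and $\mathfrak A^{p+1}=0$.

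Let $y_t\in\mathbb R^r$ be the vector of group means. Then

$$y_t=y_t^0+\sqrt\delta\,e_{i'}\theta^\top w_t,$$

where $y_t^0$ is $f_t$ plus white noise with covariance $\delta I$. In Design II we also observe, for $t<T$,

$$\tilde y_t=k^{-1/2}\sum_{n\in J}x_{n,t}-x_{j,t+1}=\sqrt k\,f_{1,t}-v_{j,t+1}.$$

Given $\theta$, the rest of the sample carries no further information on the factors. Therefore

$$x^{\rm obs}=\begin{cases}E[f_{i,T+1}\mid y^0_1,\dots,y^0_T]&\text{in Design I},\\[2pt] k^{-1/2}\sum_{n\in J}x_{n,T}-\sqrt k\,E[f_{1,T}\mid y^0_1,\dots,y^0_T,\tilde y_1,\dots,\tilde y_{T-1}]&\text{in Design II}.\end{cases}\tag{A.4}$$

Let $\gamma_t$ be $\sqrt\delta$ times the coefficient of $y^0_{i',t}$ in the conditional expectation term of (A.4), including the multiplier $-\sqrt k$ in Design II. The vector $\gamma$ does not depend on $\theta$.

**Lemma A.5.** *Let $\Phi=\Psi_N+k/N$. In Designs I and II, every forecast satisfies*

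$$\sup_\theta E(\hat x-x^{\rm obs})^2\ge\frac{c\,\|\gamma\|_2^2}{1+T\min(1,\Phi)/N}.$$

**Proof of Theorem 2.** The upper bound follows from Theorem 1, since $E(x_{j,T+1}-x^{\rm obs})^2\ge\sigma^2$.

*Design III.* Both benchmarks equal $\beta^\top w_T$. Give the forecaster $w_0$ as well. The vector $w_T$ is standard normal and independent of the other data. Let $\hat\beta$ be the average of $\hat xw_T$ over $w_T$. Bessel's inequality gives $E(\hat x-\beta^\top w_T)^2\ge E\|\hat\beta-\beta\|_2^2$. The Kullback–Leibler divergence between the laws under $\beta$ and $\beta'$ is $T\|\beta-\beta'\|_2^2/2$.

Since $k\le N_2/8$, there are at least $\exp\{ck\log(eN/k)\}$ binary vectors of weight $k$ with mutual Hamming distances at least $k/2$ (Massart, 2007, Lemma 4.10). Scale them so that their squared norm is a small multiple of $\min\{1,k\log(eN/k)/T\}$. Fano's inequality yields

$$\min(\mathcal R^{\rm obs},\mathcal R^{\rm lat})\ge c\min\{1,k\log(eN/k)/T\}\ge c/T.\tag{A.5}$$

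*Design II.* Let $v$ be the variance of $f_{1,T}$ given all conditioning variables in (A.4) except $y^0_{1,T}$. These variables are functions of past factors, the other current factors and independent noise. Assumption 4 thus gives $v\ge1/M$. The coefficient of $y^0_{1,T}$ in $E[f_{1,T}\mid\cdot\,]$ is $v/(v+\delta)\ge1/2$. Hence $\|\gamma\|_2^2\ge ck/N$.

*Design I.* Let $\Pi_T(z)=I-\sum_{l=1}^T\Pi_{T,l}z^l$ be the optimal prediction error filter for $y^0$ with $T$ lags. Compare it with $\tau R$, where $R$ comes from Lemma A.2(b) and $\tau\in\mathcal T_{\lfloor T/\nu\rfloor}$ from Lemma A.1. The error covariance of $\tau R$ is $(1+\langle|\tau q-1|^2\rangle)V(\delta)$. Therefore

$$\langle\operatorname{tr}\Pi_T(S+\delta I)\Pi_T^*\rangle\le h(\delta)+C/T .$$

For $T<\nu$ this inequality is trivial. Applying the same filter $\Pi_T$ at noise level $2\delta$ gives

$$h(2\delta)\le h(\delta)+\frac CT+\delta\Big(r+\sum_{l=1}^T\|\Pi_{T,l}\|_F^2\Big).$$

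By (A.2), Assumption 4 and $\delta\ge1/N$,

$$h(2\delta)-h(\delta)\ge\frac1M\sum_{n=1}^r\Big\langle\log\Big(1+\frac{\delta}{\mu_n+\delta}\Big)\Big\rangle\ge\frac{\Psi_N}{2M}.$$

In Design I we have $\|\gamma\|_2^2=\delta\sum_l(\Pi_{T,l})_{ii'}^2$. Some pair $(i,i')$ therefore satisfies $\|\gamma\|_2^2\ge c\Psi_N-C/T-C/N$.

*Combination.* By (A.5) and Lemma A.5, the quantity $(1+T\Phi/N)\mathcal R^{\rm obs}$ is at least each of

$$c/T,\qquad ck/N,\qquad c\Psi_N-C/T-C/N.$$

A suitable convex combination shows that it is at least $c\Phi$. Thus $\mathcal R^{\rm obs}\ge c\min(\Phi,N/T)$. Together with (A.5), this proves the lower bound. ∎

**Proof of Theorem 3.** The upper bound follows from Theorem 1, the last assertion of Lemma A.3 and $G_N\le C$.

For the lower bound, take $\theta=0$. In Design II, the sample is no more informative about the factors than observing $f_t$ at all dates in white noise with covariance $N^{-1}I$, because $N_1+k\le N$. Hence

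$$\operatorname{Var}(x^{\rm lat}\mid x_1,\dots,x_T)=k\operatorname{Var}(f_{1,T}\mid x_1,\dots,x_T)\ge k\big\langle[S(I+NS)^{-1}]_{11}\big\rangle\ge\frac{k\operatorname{Var}(f_{1,t})}{1+CN}.$$

This gives $\mathcal R^{\rm lat}\ge ck/N$.

In Design I, the risk is at least

$$\operatorname{Var}(f_{i,T+1}\mid y^0_t,\ t\le T)-V(0)_{ii}=V(\delta)_{ii}-\delta-V(0)_{ii}.$$

Averaging over $i$ gives $\mathcal R^{\rm lat}\ge G_N/r-C/N$. These two bounds and (A.5) prove the claim. ∎

**Proof of Theorem 4.** Assumption 2 is immediate, and the upper bound is Theorem 1.

Use Design I with $i=1$ and $i'=2$. The variable $y^0_{2,T}-y^0_{1,T-1}$ has variance $N^{-1}+2\delta$, and its covariance with $f_{1,T+1}$ is $N^{-1/2}$. Therefore $\operatorname{Var}(x^{\rm obs})\ge(1+2N\delta)^{-1}\ge c$.

Among the conditioning variables in (A.4), only $y^0_{2,T}$ is correlated with $f_{1,T+1}$. Hence

$$\operatorname{Var}(x^{\rm obs})=\operatorname{Cov}(x^{\rm obs},f_{1,T+1})=\gamma_T/\sqrt{N\delta}.$$

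Thus $\gamma_T\ge c$, and Lemma A.5 gives the lower bound $c/(1+T/N)$. ∎

**Proof of Corollary 1.** In this proof $\delta\in(0,1]$ is arbitrary.

First let $r_0=r$. The function $\operatorname{tr}S^{-1}\asymp1/\mu_r$ is rational in $z$ and positive on the unit circle. It has finitely many poles $\omega_i$ there, of even orders $2m_i$. Thus $\log\det S$ is integrable and $V(0)\succ0$. By the definition of $\Psi_N$ and by (A.2),

$$\Psi_N\asymp\langle(1+N\mu_r)^{-1}\rangle,\qquad h(\delta)-h(0)\asymp\langle\log(1+\delta/\mu_r)\rangle .$$

Away from the $\omega_i$, the integrands have orders $1/N$ and $\delta$. Near $\omega_i$ we have $\mu_r\asymp|\omega-\omega_i|^{2m_i}$, and rescaling gives contributions of orders $N^{-1/(2m_i)}$ and $\delta^{1/(2m_i)}$. This proves (ii), and (i) in the case of full rank. Part (iii) follows from Theorem 2 by balancing $N^{-1/(2m)}$ against $N/T$.

Now let $r_0<r$. Polynomial row reduction gives $S=Q\operatorname{diag}(\tilde S,0)Q^*$. Here $Q$ and $Q^{-1}$ are polynomial matrices, and $\tilde S$ is a rational $r_0\times r_0$ spectral density of full rank almost everywhere. The smallest eigenvalue of $\tilde S$ is comparable to $\mu_{r_0}$.

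Filtering by $Q^{-1}$ preserves the past of a process. It turns the noise spectrum $\delta I$ into one between $c\delta I$ and $C\delta I$. Let $\tilde V$ be defined from $\tilde S$ as $V$ is from $S$. By monotonicity, $V(\delta)-V(0)$ lies between

$$Q(0)\operatorname{diag}\big(\tilde V(c\delta)-\tilde V(0),\,c\delta I\big)Q(0)^\top$$

and the same matrix with $C$ in place of $c$. The full-rank calculation now proves (i). ∎

## Supplementary Material

**Proof of Lemma A.1.** Round the real and imaginary parts of each $\alpha_i$ towards zero to obtain a grid point $\alpha_i'$ with $|\alpha_i-\alpha_i'|\le1/\ell$. Let $\tau_i(z)=\sum_{l<\ell}(1-l/\ell)(\alpha_i'z)^l$. Then $(1-\alpha_iz)\tau_i(z)=1+\chi_i(z)$, where

$$\chi_i(z)=-\frac1\ell\sum_{l=1}^\ell(\alpha_i'z)^l+(\alpha_i'-\alpha_i)z\,\tau_i(z).$$

The polynomial $\chi_i$ has at most $\ell$ nonzero coefficients, each of modulus at most $2/\ell$. So $|\chi_i|\le2$ on the unit circle and $\langle|\chi_i|^2\rangle\le4/\ell$.

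Since $|\prod_i(1+\chi_i)-1|\le3^{\nu-1}\sum_i|\chi_i|$, both bounds hold for $\prod_i\tau_i$. As $q$ is real, taking real parts of the coefficients preserves them. ∎

**Proof of Lemma A.2.** We use the steady-state Kalman filter (Anderson and Moore, 1979, Section 4.4). Let $Y_t=Hs_t+n_t$, where $s_t\in\mathbb R^\nu$ is a stable Gaussian VAR(1) with matrix $F$, and $n_t$ is independent Gaussian white noise with nonsingular covariance. There is a gain matrix $K$ such that $\bar F=F-KH$ is stable and the innovations of $Y_t$ are

$$\{I-LH(I-L\bar F)^{-1}K\}Y_t.$$

This filter equals $R/q$, where $q(z)=\det(I-z\bar F)$ is admissible, $\deg R\le\nu$ and $R(0)=I$.

Let $a(L)\zeta_t=u_t$, and let $s_t$ stack $\zeta_t,\dots,\zeta_{t-n_0-p}$. Then $f_t,\dots,f_{t-p}$ are linear functions of $s_t$. Taking $Y_t$ to be $f_t$ plus white noise proves (b).

For (a), let $A(z)=I-\sum_lA^{(l)}z^l$ and take $Y_t=A(L)x_t=A(L)\Lambda f_t+v_t$. By stability, $Y_t$ and $x_t$ have the same past and the same innovations. Put $b^\top=e_j^\top RA$. ∎

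**Proof of Lemma A.3.** Let $\lambda^\top$ and $\beta_l^\top$ be the $j$th rows of $\Lambda$ and $A^{(l)}$. Choose a set $J$ of size $k$ containing the supports of all $\beta_l$. Since $\|\beta_l\|_2\le M$, we have $\|\Lambda^\top\beta_l\|_2^2\le Ck$. Put

$$\hat f_t=(U^\top\Lambda)^{-1}U^\top x_t=f_t+n_t .$$

Here $n_t$ is a linear function of $\xi_t$, and its spectral density is at most $(C/N)I$. Take $\Pi=R/q$ from Lemma A.2(b) with $\delta=1/N$, and define

$$\tilde\varepsilon_t=x_{j,t}-\sum_{l=1}^p\beta_l^\top(x_{t-l}-\Lambda\hat f_{t-l})-\lambda^\top(I-\Pi(L))\hat f_t .$$

Multiplying by $q(L)$ gives $b(L)^\top x_t$ with $b\in\mathcal B(J,U)$. Substituting (2), we obtain

$$\tilde\varepsilon_t=v_{j,t}+\lambda^\top\Pi(L)f_t+\Big[\sum_{l=1}^p\beta_l^\top\Lambda n_{t-l}-\lambda^\top(I-\Pi(L))n_t\Big].$$

Each of the three terms has a bounded spectral density, because $\Pi(S+N^{-1}I)\Pi^*=V(1/N)\preceq CI$ and $k\le N$. So $\|\tilde\varepsilon\|_*\le C$. The bracket depends only on past values of $\xi$, so the three terms are uncorrelated at date $t$. Hence

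$$\|\tilde\varepsilon\|^2\le(\Sigma_v)_{jj}+\lambda^\top V(1/N)\lambda+\frac{Ck}N+\frac CN\langle\|\Pi\|_F^2\rangle.\tag{S.1}$$

We next bound $\sigma^2$ from below. Write any vector polynomial $\phi$ with $\phi(0)=e_j$ as $\phi(z)=e_j-\sum_l\beta_lz^l+\psi(z)$, where $\psi(0)=0$. By (A.1),

$$\operatorname{Var}(\phi(L)^\top\xi_t)\ge(\Sigma_v)_{jj}+c\langle\|\psi\|_2^2\rangle,\qquad\frac1N\langle\|\Lambda^\top\phi\|_2^2\rangle\le\frac{Ck}N+C\langle\|\psi\|_2^2\rangle .$$

For a small constant $c_1\le1/2$, it follows that

$$\operatorname{Var}(\phi(L)^\top x_t)\ge(\Sigma_v)_{jj}+\Big\langle\phi^\top\Lambda\Big(S+\frac{c_1}NI\Big)\Lambda^\top\bar\phi\Big\rangle-\frac{Ck}N .$$

Taking the infimum over $\phi$ gives

$$\sigma^2\ge(\Sigma_v)_{jj}+\lambda^\top V(c_1/N)\lambda-Ck/N.\tag{S.2}$$

Let $\Delta=h(1/N)-h(c_1/N)$. Applying the filter $\Pi$ at noise level $c_1/N$ shows that

$$h(c_1/N)\le h(1/N)-(1-c_1)N^{-1}\langle\|\Pi\|_F^2\rangle .$$

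Thus $N^{-1}\langle\|\Pi\|_F^2\rangle\le2\Delta$. The difference $\tilde\varepsilon_t-\varepsilon_t$ depends only on the past. By (S.1) and (S.2),

$$\|\tilde\varepsilon-\varepsilon\|^2=\|\tilde\varepsilon\|^2-\sigma^2\le C(\Delta+k/N).$$

Monotonicity gives $\Delta\le G_N$. By (A.2), $\Delta\le C\sum_i\langle(c_1+N\mu_i)^{-1}\rangle\le C\Psi_N$.

For the last assertion, let $U$ span the range of $\Lambda$. Then combine (S.1) with $\sigma^2\le\|\tilde\varepsilon\|^2$ and $E(x_{j,T+1}-x^{\rm lat})^2=(\Sigma_v)_{jj}+\lambda^\top V(0)\lambda$. ∎

**Proof of Lemma A.4.** *Step 1: spectral peaks.* Let $\phi$ be any vector polynomial of degree at most $n$. By (A.1), the spectral density of $\phi(L)^\top x_t$ is comparable to $\|\phi^\top\Lambda P\|_2^2+\|\phi\|_2^2$. This is the squared norm of a vector polynomial of degree at most $n+n_0$. By the Cauchy–Schwarz inequality, its supremum is at most $n+n_0+1$ times its mean.

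Lemmas A.1 and A.2(a) provide $\phi^\circ$ of degree at most $\bar\nu\ell_s$ with $\|g_{\phi^\circ}\|_*\le C$ and $\|g_{\phi^\circ}\|^2\le C/\ell_s$. Apply the preceding bound to $\phi-\phi^\circ$. Every candidate of size $s$ then satisfies

$$\|g_\phi\|_*^2\le C_1(1+\ell_s\|g_\phi\|^2),\tag{S.3}$$

where $C_1$ does not depend on $c_0$.

*Step 2: one model.* Fix $s$, $J$ and $\tau$. The corresponding processes $g_\phi$ span a linear space of dimension $D\le\bar\nu(s+r+1)+1$. For $y>0$, give this space the norm

$$[g]^2=\tfrac14\|g\|^2+6\|g\|_*^2\,y/T_0 .$$

Let $Q(g)=\|g\|_T^2-\|g\|^2$. The variable $\|g\|_T^2$ is a weighted sum of independent $\chi_1^2$ variables. Its weights sum to $\|g\|^2$ and are at most $\|g\|_*^2/T_0$. By Lemma 1 of Laurent and Massart (2000), with probability at least $1-2e^{-y}$,

$$|Q(g)|\le2\|g\|\|g\|_*\sqrt{y/T_0}+2\|g\|_*^2\,y/T_0\le[g]^2 .$$

If $[g]\le1$, this implies $\|g\|_T^2\le5$. The process $g$ is predictable, and $\varepsilon_t\sim\mathcal N(0,\sigma^2)$ is independent of the past. The exponential martingale inequality therefore gives

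$$\Pr\big(|(\varepsilon,g)_T|>\sigma\sqrt{10y/T_0},\ \|g\|_T^2\le5\big)\le2e^{-y}.$$

Take a $1/8$-net of the unit ball of $[\cdot]$ with at most $17^D$ points. Let $\bar Q$ be the supremum of $|Q|$ on this ball. By polarization, the associated bilinear form satisfies $|Q(g,g')|\le2\bar Q[g][g']$. Moving to the nearest net point thus changes $Q$ by at most $\bar Q/2$. Similarly, the supremum of a linear form is at most $8/7$ times its maximum on the net. With probability at least $1-4\cdot17^De^{-y}$, all $g$ in the space therefore satisfy

$$|Q(g)|\le2[g]^2,\qquad|(\varepsilon,g)_T|\le4\sigma\sqrt{y/T_0}\,[g].\tag{S.4}$$

*Step 3: all models.* There are at most $\binom Ns(4T+1)^{2\nu}$ pairs $(J,\tau)$ of size $s$. Take $y=C_2d_s$, with $C_2$ large and independent of $c_0$. The total failure probability is then at most $\sum_se^{-4d_s}\le T^{-3}$.

Now choose $c_0$ so small that $6C_1\ell_sy/T_0\le1/8$. By (S.3), $[g_\phi]^2\le\frac38\|g_\phi\|^2+Cd_s/T$. By (S.4) and $\sigma\le C$,

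$$|Q(g_\phi)|+2|(\varepsilon,g_\phi)_T|\le\tfrac73[g_\phi]^2+Cy/T_0\le\tfrac78\|g_\phi\|^2+Cd_s/T .$$

Any $\kappa$ at least as large as the last constant proves the lemma. ∎

**Proof of Lemma A.5.** Give the forecaster, in addition, the values at date 0 of $w_t$ and of all series in the groups, and set $\gamma_0=0$. Let $W$ be the $(T+1)\times N_2$ matrix with rows $w_0^\top,\dots,w_T^\top$.

A linear change of variables that does not involve $\theta$ splits the data into three parts. The first is $W$. The second is the vector $Y$ consisting of $y_0,\dots,y_T$ and, in Design II, $\tilde y_0,\dots,\tilde y_{T-1}$. The third consists of the within-group deviations and the remaining noise series. It is independent of the first two, and its law is free of $\theta$.

Given $W$, the vector $Y$ is Gaussian with a covariance matrix free of $\theta$. Its coordinates $(y_{i',t})_t$ have mean $\sqrt\delta\,W\theta$, and the others have mean zero. The Fisher information for $\theta$ is therefore $W^\top\mathcal IW$, where $\mathcal I$ is $\delta$ times the block of the precision matrix belonging to those coordinates. By (A.4), $x^{\rm obs}$ equals a statistic minus $\theta^\top W^\top\gamma$.

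*The information.* Given the other coordinates, $(y^0_{i',t})_t$ has covariance at least $\delta I$. Hence $\mathcal I\preceq I$.

Next, $\mathcal I_{tt}$ equals $\delta$ divided by the variance of $y^0_{i',t}$ given all other coordinates. It can only increase if we condition on more variables. Condition on all other values of the two-sided process $y^0$. Condition also on a two-sided process equal to $\sqrt k f_t$ plus standard white noise, whose first coordinate is $\tilde y_t$ in Design II. Given the latter process, $y^0$ has residual spectral density $S(I+kS)^{-1}+\delta I$. The interpolation formula gives

$$\mathcal I_{tt}\le\sum_{n=1}^r\Big\langle\frac{\delta(1+k\mu_n)}{\delta(1+k\mu_n)+\mu_n}\Big\rangle\le\sum_{n=1}^r\Big\langle\frac{\delta}{\delta+\mu_n}\Big\rangle+rk\delta\le C\Phi .$$

Thus $\operatorname{tr}\mathcal I\le CT\min(1,\Phi)$.

*The Bayes risk.* We use the van Trees argument (Gill and Levit, 1995), and may assume $\gamma\neq0$. Let the coordinates of $\theta$ be independent, with density proportional to $\cos^2(\pi\sqrt{N_2}\,\theta_n/2)$ on $[-N_2^{-1/2},N_2^{-1/2}]$. This prior vanishes at the boundary and has information matrix $\pi^2N_2I$.

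Let $Z$ be the gradient in $\theta$ of the logarithm of the joint density of $\theta$ and the data, and put $b=W^\top\gamma$. For any statistic $\hat t$ with finite Bayes risk, integration by parts gives

$$E[(\hat t-b^\top\theta)\,b^\top Z]=E\|b\|_2^2=N_2\|\gamma\|_2^2 .$$

We also have $E[ZZ^\top\mid W]=\pi^2N_2I+W^\top\mathcal IW$, together with the Wishart identity

$$E[WW^\top\mathcal IWW^\top]=N_2(N_2+1)\mathcal I+N_2\operatorname{tr}(\mathcal I)I .$$

Since $\mathcal I\preceq I$, these give $E(b^\top Z)^2\le N_2\|\gamma\|_2^2(12N_2+\operatorname{tr}\mathcal I)$. By the Cauchy–Schwarz inequality,

$$E(\hat t-b^\top\theta)^2\ge\frac{N_2\|\gamma\|_2^2}{12N_2+\operatorname{tr}\mathcal I}.$$

The bound on $\operatorname{tr}\mathcal I$ completes the proof. ∎
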